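# Beyond Known Shifts: Sharp Limits of External Control Borrowing under an Unknown Eligibility Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

External controls can sharpen a randomized trial when the distribution shift between the two populations is known, but the gain can vanish once the shift must be estimated. We study this loss when the trial population is the external population restricted to an unknown eligibility set from a given class. Outcomes are bounded, the external distribution is arbitrary, and there are no validation data.

Suppose that eligibility depends on covariates, that the trial has $n$ patients, and that the external sample is at least as large and of the same order. For an intersection-closed class of VC dimension $d$, such as checklists of covariate ranges, the known-shift estimator of the control mean can be matched to first order, uniformly over distributions, if and only if $d=o(n)$. For thresholded linear scores in $d$ covariates, the condition is $d=o(\sqrt n/\log n)$. When $d$ exceeds these orders by a diverging factor, we exhibit neighborhoods on which the minimax risk for the treatment effect is asymptotically equal to the trial-only efficiency bound.

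For intersection-closed classes, our estimator of the control mean is exactly unbiased and never has larger variance than the trial control mean. We also obtain the minimax rates for arbitrarily large external samples.

## 1 Introduction

A randomized controlled trial (RCT) is often analyzed together with external controls (ECs) from a registry or an earlier study. The two populations usually differ. Shan et al. (2026) show that knowledge of this difference can improve estimation in both arms of the trial. Their augmented estimator attains a *known-shift variance* that lies below the trial-only efficiency bound.

Their method reaches this variance when the shift is specified in advance or is fitted on a much larger validation sample. Fitting it on the analysis data can remove the entire gain. In their Experiment II, the variance for the treatment effect relative to trial-only inference is 0.640 when the shift is known, and 1.000 when its seven logistic parameters are estimated. This raises the question of how much of a shift can be left unknown.

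We answer it for the first source of shift that they name, differences in eligibility. We suppose that trial patients are sampled from the part of the external population that satisfies some rule. The analyst knows the form of the rule but none of its parameters. This describes, for example, sites that apply unwritten limits on age or laboratory values. It is also the model under which one would trim the ECs to the support of the trial and then pool.

Our contributions are as follows. All of them assume bounded outcomes and a class that contains the true rule.

- **Intersection-closed classes.** We construct the minimum variance unbiased estimator of the control mean from the control records. If the class has Vapnik–Chervonenkis (VC) dimension $d$, its variance exceeds the known-shift variance by $O(d/n^2)$, whatever the external distribution.
- **Minimax rates.** For covariate rules and at least $n$ ECs, we find the minimax squared distance to the known-shift estimator. It has order $\min(d,n)/n^2$ for every intersection-closed class with $d\ge3$. It has order $\min(d^2\log^2n,n)/n^2$ for linear scores in $d\ge6$ covariates.
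- **Full gain and total loss.** With comparable sample sizes, the full gain is attainable in both arms when $d\ll n$ for intersection-closed classes, and when $d\ll\sqrt n/\log n$ for scores. When these relations are reversed, the local minimax risk equals the trial-only bound, including the constant.

Thus two shift models with the same number of parameters can differ completely in the value that they give to the ECs.

## 2 Preliminary

Let $X$ denote the covariates and $Y_0,Y_1\in[0,1]$ the potential outcomes. Write $Z=(X,Y_0)$, and let $P$ and $Q$ be its laws in the trial and external populations. The conditional law of $Y_1$ given $Z$ is unrestricted.

We observe three independent i.i.d. samples: $n_1$ treated trial patients, $n_0$ trial controls and $m$ ECs. Put $n=n_0+n_1$ and $N=n+m$. This is the design of Shan et al. (2026), conditional on the sample sizes. Let $Y$ be the observed outcome, let $\mathbb P_1$ and $\mathbb P_0$ be the empirical measures of the two trial arms, and write $Pf=\int f\,dP$.

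In asymptotic statements, $n\to\infty$ and $n_1/n\to\pi\in(0,1)$. The covariate space, the class of rules and $m$ may depend on $n$. Classes of sets are assumed to satisfy the usual measurability conditions.

The estimands are the trial means $\tau_t=\mathrm E(Y_t)$ and the treatment effect $\tau=\tau_1-\tau_0$. In the trial population, let $\mu_t(x)=\mathrm E(Y_t\mid X=x)$, $\sigma_t^2=\mathrm E\{Y_t-\mu_t(X)\}^2$ and $\Delta=\mu_1-\mu_0$. When $n/N\to\kappa\in(0,1)$, define for $q\in[0,1]$

$$
B(q)=\frac{\sigma_1^2}{\kappa\pi}+\frac{\sigma_0^2}{\kappa(1-\pi)+(1-\kappa)q}+\frac{\operatorname{var}\{\Delta(X)\}}{\kappa+(1-\kappa)q}. \tag{1}
$$

The trial-only efficiency bound for $\tau$, on the $\sqrt N$ scale, is $B(0)$.

## 3 Distribution Shifts Induced by an Eligibility Rule

**Assumption 1.** For a known class $\mathcal A$ of sets and an unknown $A\in\mathcal A$ with $q=Q(A)>0$, we have $P=Q(\cdot\mid A)$.

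We call $A$ a *covariate rule* if membership depends only on $x$. A rule that also involves $y_0$ generally changes the conditional outcome law, so that exchangeability fails. Our upper bounds allow both kinds. Our lower bounds hold already for covariate rules.

The class is *intersection-closed* if $A\cap A'\in\mathcal A$ whenever $A,A'\in\mathcal A$. There are two leading examples.

- *Checklists* $\{x:a_j\le x_j\le b_j,\ j\le p\}$ form an intersection-closed class of VC dimension $2p$.
- *Scores* $\{x\in\mathbb R^d:\beta^{\mathrm T}x\ge c\}$, with $\beta=0$ allowed, have VC dimension $d+1$. They are not intersection-closed.

List the $n_0+m$ control records in uniformly random order as $z=(z_1,\ldots,z_{n_0+m})$. Let $S$ be the set of positions of the trial controls. Let $I=\{i:z_i\in A\}$ be the unobserved set of eligible positions, and put $M=|I|$.

**Lemma 1.** *Under Assumption 1, given $M$, the eligible control records are i.i.d. from $P$. Given $z$, the set $S$ is uniformly distributed over the subsets of $I$ of size $n_0$.*

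An analyst who knows $A$ can use the empirical measure $P^\circ$ of the $M$ eligible controls. For fixed working regressions $g_t(x)\in[0,1]$ and $\lambda=n_1/(n_1+M)$, define the *known-shift estimators*

$$
\tau_1^\circ=\mathbb P_1Y+(1-\lambda)(P^\circ-\mathbb P_1)g_1,\qquad
\tau_0^\circ=P^\circ Y-\lambda(P^\circ-\mathbb P_1)g_0, \tag{2}
$$

and $\tau^\circ=\tau_1^\circ-\tau_0^\circ$. Without covariate adjustment, $\tau_0^\circ=P^\circ Y$.

**Proposition 1.** *Under Assumption 1, $\tau_t^\circ$ is unbiased given $M$. If $g_t=\mu_t$, then*

$$
\operatorname{var}(\tau^\circ\mid M)=\frac{\sigma_1^2}{n_1}+\frac{\sigma_0^2}{M}+\frac{\operatorname{var}\{\Delta(X)\}}{n_1+M}.
$$

*In that case $N\operatorname{var}(\tau^\circ)=B(q)+o(1)$ when $n/N\to\kappa\in(0,1)$.*

For a covariate rule, the two weights of Shan et al. (2026) are

$$
k=\frac{\kappa\,1_A}{\kappa+(1-\kappa)q},\qquad
\rho=\frac{\kappa(1-\pi)\,1_A}{\kappa(1-\pi)+(1-\kappa)q}.
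$$

Their augmented estimators, with these weights evaluated at the sample proportions, are exactly (2). Their known-shift variance $\mathrm E(\psi^2)$ is $B(q)$. The gain at stake is therefore $B(0)-B(q)$.

## 4 Proposed Estimators When the Rule Is Unknown

A *trace* is an index set $\{i:z_i\in A'\}$ with $A'\in\mathcal A$. Let $H$ be a trace of minimum size among those containing $S$. Both of our estimators are supported on $H$, and they differ in how they weight it.

Suppose first that $\mathcal A$ is intersection-closed. Every subset $S'$ of a trace then lies in a unique smallest trace $\operatorname{cl}(S')$, and $H=\operatorname{cl}(S)$. Draw $S'$ uniformly from the sets of size $n_0$ with $\operatorname{cl}(S')=H$, and define

$$
\widehat Pf=\frac1{n_0}\sum_{i\in H}\operatorname{pr}(i\in S'\mid z,H)\,f(z_i). \tag{3}
$$

For checklists without ties, (3) has a closed form. Suppose that $v$ trial controls attain the minimum or maximum of some covariate among the trial controls. Each of them keeps weight $1/n_0$. Every other record in $H$, from either source, receives weight $(n_0-v)/\{n_0(|H|-v)\}$.

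**Theorem 1.** *Suppose that Assumption 1 holds with an intersection-closed class, and let $f$ take values in $[0,1]$.*

*(i) The estimator $\widehat Pf$ is unbiased for $Pf$. It has minimum variance among estimators that use only the control records and are unbiased for every $(Q,A)$. In particular, $\operatorname{var}(\widehat Pf)\le\operatorname{var}(\mathbb P_0f)$.*

*(ii) If the class has VC dimension $d\ge1$, then for all $n_0\ge1$ and $m\ge0$,*

$$
\operatorname{var}(\widehat Pf)-\operatorname{var}(P^\circ f)=\mathrm E(\widehat Pf-P^\circ f)^2\le\frac{8d}{n_0^2}.
$$

Theorem 1 gives efficiency dominance at every sample size. It requires no smoothness, no tuning parameter and no lower bound on $q$.

For a general class, let $\check P$ be the empirical measure of the records in $H$. This is the trim-and-pool estimator.

**Theorem 2.** *Suppose that Assumption 1 holds with a class of VC dimension $d\ge1$, and that $n_0\ge2$. For a universal constant $C$,*

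$$
\mathrm E\sup_{0\le f\le1}(\check Pf-P^\circ f)^2\le C\Big(\frac{d\log n_0}{n_0}\Big)^2.
$$

To estimate the two arms, replace $\lambda$ in (2) by $\widehat\lambda=n_1/(n_1+|H|)$, and replace $P^\circ$ by $\widehat P$ or $\check P$. Call the result $\widehat\tau_t$.

**Corollary 1.** *Suppose that Assumption 1 holds with a class of VC dimension $d$, and that $n/N\to\kappa\in(0,1)$. Assume one of the following:*

*(a) the class is intersection-closed, $d=o(n)$, and $\widehat P$ is used;*

*(b) $d=o(\sqrt n/\log n)$, and $\check P$ is used.*

*Then $N\,\mathrm E(\widehat\tau_t-\tau_t^\circ)^2\to0$ for $t=0,1$, uniformly over the distributions, the rule and the fixed working regressions.*

Thus the known-shift gain is recovered in both arms with no validation sample, even though the number of unknown shift parameters may diverge. For a class of covariate rules, $\widehat\tau_1$ does not use the EC outcomes. Its guarantee therefore continues to hold under an arbitrary shift in their conditional law.

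**Remark 1.** The weights in (3) cannot be replaced by equal weights. Take $d\le n$ shattered covariate values, all eligible. Give $d-1$ of them mass $1/(2n)$ and outcome one, and give the last the remaining mass and outcome zero. Trimming discards on average at least $m(d-1)/(4n)$ ECs with outcome one. Except on an exponentially unlikely event, it discards none with outcome zero. For $m\asymp n$, the resulting bias has order $d/n$, which exceeds $n^{-1/2}$ once $d\gg\sqrt n$.

**Remark 2.** The proof of Theorem 1 also gives the bound $(8\bar d+1)/n_0^2$, with no condition on the VC dimension. Here $\bar d$ is the expected number of trial controls in one random half that lie outside the closure of the other half. Consider convex covariate rules in a fixed dimension and a fixed covariate law with a density. Almost every point is interior to the convex hull of the support, so it eventually lies in the hull of the sample. Hence $\bar d=o(n)$, and $\widehat Pf$ matches $P^\circ f$ to order $o(n^{-1/2})$ at each such law.

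## 5 Lower Bounds and the Complete Loss of Efficiency Gains

We now show that the rates in Section 4 cannot be improved. Define

$$
\mathcal E=\inf_{\widehat\theta}\sup \mathrm E(\widehat\theta-P^\circ Y)^2,\qquad
\mathcal R=\inf_{\widehat\theta}\sup \mathrm E(\widehat\theta-\tau_0)^2 .
$$

The infima are over all functions of the three samples. The suprema are over all models that satisfy Assumption 1 with $q\ge1/2$.

**Theorem 3.** *Let $m\ge n$ and let $\mathcal A$ consist of covariate rules. The following hold for large $n$, with constants that depend only on $\pi$.*

*(i) For every intersection-closed class of VC dimension $d\ge3$,*
$$\mathcal E\asymp\frac{\min(d,\,n)}{n^2}.$$

*(ii) For scores in $d\ge6$ covariates,*
$$\mathcal E\asymp\frac{\min(d^2\log^2n,\,n)}{n^2}.$$

*In both cases, $\mathcal R\asymp N^{-1}+\mathcal E$.*

The known-shift estimator can be matched to first order exactly when $N\mathcal E\to0$. By Theorem 3, this happens if and only if $d=o(n^2/N)$ in case (i), and if and only if $d\log n=o(n/\sqrt N)$ in case (ii). For $N\asymp n$, these are the conditions of Corollary 1.

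The theorem also limits the value of a very large registry. In the worst case, its effective number of controls has order at most $\max(n,n^2/d)$ in case (i), and $\max\{n,n^2/(d\log n)^2\}$ in case (ii). By Theorem 2, scores are as hard as any class of the same VC dimension, up to a constant.

Rates alone leave room for a constant-factor gain above the thresholds. The next result rules this out. Write $X=(W,V)$, where $W$ is prognostic and the rules act on $V$. Fix any law $F$ of $(W,Y_0,Y_1)$ under which $Y_0$ and $Y_1$ are independent given $W$. This independence does not restrict the observed data. Compute (1) under $F$, with covariate $W$.

Put $\delta_n=n^{-1/2}\log n$. Let $\mathcal M_n$ consist of the models satisfying Assumption 1 in which

- $q\ge1-\delta_n$;
- in the trial, $V$ is independent of $(W,Y_0,Y_1)$;
- in the trial, the law of $(W,Y_0,Y_1)$ is within total variation distance $\delta_n$ of $F$.

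Let $\mathcal M_n^{\mathrm G}$ be the subset in which $V$ is standard normal in the external population. These models favor borrowing, since almost every EC is eligible and the trial regressions are almost known. With the regressions of $F$ in (2), we have $N\,\mathrm E(\tau^\circ-\tau)^2\to B(1)$ uniformly over $\mathcal M_n$.

**Theorem 4.** *Let $n/N\to\kappa\in(0,1)$. Assume one of the following:*

*(a) the class has VC dimension $d$ with $d/n\to\infty$;*

*(b) the class consists of the scores in $V\in\mathbb R^d$, with $d\log n/\sqrt n\to\infty$.*

*Then*

$$
\inf_{\widehat\tau}\ \sup_{\mathcal M_n}\ N\,\mathrm E(\widehat\tau-\tau)^2\longrightarrow B(0).
$$

*For scores with $d/\sqrt n\to\infty$, the same limit holds over $\mathcal M_n^{\mathrm G}$.*

Theorem 4 applies to every estimator, including those that select or shrink the ECs. The proof hides about $\sqrt n$ ineligible ECs among the eligible ones. Their outcomes are chosen to cancel, in the external sample, the least favorable local change in the trial population. The last statement shows that, apart from the logarithm, the barrier for scores is present even with Gaussian covariates.

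Computing $\check P$ for scores requires a combinatorial search. Our final result shows that a correction by low-order U-statistics cannot replace it.

**Proposition 2.** *Let $n/N\to\kappa\in(0,1)$, and consider scores with $d/\log^2n\to\infty$. Call the member of $\mathcal M_n^{\mathrm G}$ with $q=1$ and trial law $F$ the base model. Suppose that $\widehat\tau$ is a sum of terms, each square integrable under the base model and depending on at most $d/\log^2n$ subjects. If its bias is $o(n^{-1/2})$ uniformly over $\mathcal M_n^{\mathrm G}$, then $\liminf N\operatorname{var}(\widehat\tau)\ge B(0)$ under the base model.*

For $\log^2n\ll d\ll\sqrt n/\log n$, the full gain is therefore attainable, but such statistics obtain none of it. The proposition concerns this class of statistics only and is not a lower bound on running time.

## 6 Conclusions

**Related work.** Li et al. (2023) derive the efficiency bound for ECs under mean exchangeability, and Li et al. (2025) treat sources linked by smooth parametric density ratios. Shan et al. (2026) supply the two-arm known-shift benchmark used here. Chen et al. (2021) and Yao and Yin (2026) study adaptation to an unknown external bias. Robins and Ritov (1997) showed that a semiparametric bound need not be uniformly attainable. Trimming by convex hulls appears in King and Zeng (2006).

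The closest antecedents of Theorem 1 are the unbiased estimators for support problems of Baldin and Reiß (2016), Reiß and Selk (2017), and Last and Molchanov (2025). These are developed for Poisson samples with a known reference measure. The special treatment of boundary points and the use of completeness come from that literature. The bound on the number of essential points is standard for intersection-closed classes (Helmbold et al., 1990), and we use it through a form of the sampling lemma of Gärtner and Welzl (2001). Theorem 2 is a direct application of the usual approach to learning from positive and unlabeled data (Liu et al., 2002).

Estimation under unknown truncation is studied by Kontonis et al. (2019), and its detection by De et al. (2023). Our mixture bounds use the second moment method (Ingster and Suslina, 2003). A related square-root threshold occurs for sparse linear functionals (Collier et al., 2017). Proposition 2 uses the low-degree method (Kunisky et al., 2019; Brennan et al., 2021) and parallels the statistical query bound of Diakonikolas et al. (2023) for noisy halfspaces.

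**Position of our work in the literature.** To our knowledge, three results are new. The first is the distribution-free $d/n^2$ bound for an arbitrary intersection-closed class when the reference distribution is itself only sampled. The second is the matching lower bounds, including the logarithm for scores. The third is the exact return to the trial-only constant above the thresholds.

Our positive results rely on Assumption 1, which excludes further selection among eligible subjects. Unlike the shrinkage estimator of Shan et al. (2026), they do not protect against a misspecified shift. We have not determined the minimax constant when $d$ has exactly the critical order, nor whether a polynomial-time method reaches the threshold for scores.

## Appendix A: Proofs for Sections 3 and 4

### A.1 Proofs of Lemma 1 and Proposition 1

An EC conditioned to be eligible has law $P$, which gives the first claim of Lemma 1. With respect to the product of $Q^{\otimes(n_0+m)}$ and counting measure, $(z,S)$ has density

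$$
\binom{n_0+m}{n_0}^{-1}q^{-n_0}\prod_{i\in S}1_A(z_i). \tag{4}
$$

This gives the second claim.

Unbiasedness in Proposition 1 follows from the first claim. With $g=(1-\lambda)g_1+\lambda g_0$, we have $\tau^\circ=\mathbb P_1(Y-g)-P^\circ(Y-g)$. Hence

$$
\operatorname{var}(\tau^\circ\mid M)=\frac{\operatorname{var}\{Y_1-g(X)\}}{n_1}+\frac{\operatorname{var}\{Y_0-g(X)\}}{M}. \tag{5}
$$

If $g_t=\mu_t$, the numerators are $\sigma_1^2+\lambda^2\operatorname{var}(\Delta)$ and $\sigma_0^2+(1-\lambda)^2\operatorname{var}(\Delta)$. This yields the stated formula. The limit follows by bounded convergence, since $M\ge n_0$ and $M-n_0$ is binomial with parameters $(m,q)$. ∎

The numerators in (5) are variances of bounded functions, so they are uniformly continuous in total variation. This proves the uniform limit $B(1)$ stated before Theorem 4. Omitting the ECs from (2) likewise gives an estimator whose scaled risk tends to $B(0)$ uniformly over $\mathcal M_n$.

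### A.2 Proof of Theorem 1

Fix $z$. Write $f_i=f(z_i)$, and let $\bar f_C$ be the average of $f_i$ over an index set $C$. For a trace $C$ with $|C|\ge n_0$, let $\mathrm E_C$ denote expectation when $S$ is a uniform subset of $C$ of size $n_0$. By Lemma 1, the true conditional law corresponds to $C=I$.

Call a possibly randomized statistic $U(S)$ *design-unbiased* if $\mathrm E_CU=\bar f_C$ for every such trace $C$. The trial mean $\bar f_S$ is an example.

*Step 1: every design-unbiased $U$ satisfies $\mathrm E_C(U\mid H)=\widehat Pf$.*

Under $\mathrm E_C$ we have $H\subseteq C$. Given $H$, the set $S$ is therefore uniform over all sets of size $n_0$ with closure $H$. This conditional law does not depend on $C$, and the conditional mean of $\bar f_S$ is $\widehat Pf$.

Consequently $\phi(H)=\mathrm E_C(U\mid H)-\widehat Pf$ does not depend on $C$, and $\mathrm E_C\phi(H)=0$ for every $C$. We show by induction on $|H_0|$ that $\phi(H_0)=0$ for every possible closure $H_0$. Take $C=H_0$. Then $H=H_0$ has positive probability, and every other value of $H$ is a proper subset of $H_0$. The induction hypothesis and $\mathrm E_C\phi(H)=0$ give $\phi(H_0)=0$.

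By Jensen's inequality, every design-unbiased $U$ thus satisfies

$$
\mathrm E_C(\widehat Pf-\bar f_C)^2\le \mathrm E_C(U-\bar f_C)^2. \tag{6}
$$

Also $\mathrm E(\widehat Pf\mid z)=P^\circ f$. This proves unbiasedness and the equality in (ii).

*Step 2: minimum variance.*

Let $U$ be unbiased for every $(Q,A)$. We may symmetrize it within each sample, which does not increase its variance. Fix $A$. The function

$$
z\mapsto\sum_{S\subseteq I,\ |S|=n_0}\{U(z,S)-\bar f_I\}
$$

is symmetric. By (4), it integrates to zero under $Q^{\otimes(n_0+m)}$ for every $Q$. For finitely supported $Q$, this integral is a homogeneous polynomial in the masses, so all its coefficients vanish. The function is therefore identically zero. Since $A$ was arbitrary, $U$ is design-unbiased for every $z$. Now (6) proves (i).

*Step 3: a design-unbiased statistic with small error.*

Assign each index to fold $K_1$ or $K_2$ by independent fair coins. Put $S_j=S\cap K_j$ and $C_j=C\cap K_j$, and let

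$$
L_1=K_1\cap\operatorname{cl}(S_2),\qquad L_2=K_2\cap\operatorname{cl}(S_1).
$$

Then $L_j\subseteq C_j$. For $i\in K_j$, set $f_i'=\bar f_{L_j}$ if $i\in L_j$, and $f_i'=f_i$ otherwise. The statistic $U=n_0^{-1}\sum_{i\in S}f_i'$ does not involve $C$. With empty folds contributing zero, write $n_0(U-\bar f_C)=R_1+R_2+R_3$, where

$$
R_j=\sum_{i\in S_j}(f_i'-\bar f_{C_j})\quad(j=1,2),\qquad
R_3=\sum_{j=1}^2|S_j|(\bar f_{C_j}-\bar f_C).
$$

We use the fact that the sum of a simple random sample has variance at most the sample size times the population variance.

Given the folds and $S_1$, the set $S_2$ is a simple random sample from $C_2$. The values $f_i'$ on $C_2$ are then fixed and have mean $\bar f_{C_2}$. They lie in $[0,1]$ and are constant on $L_2$, so their variance is at most $|C_2\setminus L_2|/|C_2|$. Hence $\mathrm E_CR_2=0$ and

$$
\mathrm E_CR_2^2\le \mathrm E_C\frac{|S_2|\,|C_2\setminus L_2|}{|C_2|}=\mathrm E_C|S_2\setminus\operatorname{cl}(S_1)|=:d_C .
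$$

The same holds for $R_1$.

Given the folds, $R_3$ is the sum over the simple random sample $S$ of values that average to zero on $C$. So $\mathrm E_CR_3=0$ and

$$
\mathrm E_CR_3^2\le n_0\,\mathrm E_C\sum_{j=1}^2\frac{|C_j|}{|C|}(\bar f_{C_j}-\bar f_C)^2\le\frac{n_0}{2|C|}\le\frac12 .
$$

The middle inequality holds because, given its size, $C_j$ is a simple random sample from $C$. Its mean therefore has variance at most $1/(4|C_j|)$.

Thus $U$ is design-unbiased, and (6) gives

$$
n_0^2\,\mathrm E_C(\widehat Pf-\bar f_C)^2\le\big(2\sqrt{d_C}+2^{-1/2}\big)^2\le8d_C+1. \tag{7}
$$

Averaging over $z$ gives the bound in Remark 2.

*Step 4: $d_C\le d$.*

Fix $S$ and $i\in S$. The event $\{i\notin\operatorname{cl}(S_1\setminus\{i\})\}$ does not depend on the coin of $i$. It follows that $d_C=\mathrm E_C|T|$, where

$$
T=\{i\in S_1:i\notin\operatorname{cl}(S_1\setminus\{i\})\}.
$$

If $T'\subseteq T$ and $i\in T\setminus T'$, then $\operatorname{cl}(T')\subseteq\operatorname{cl}(S_1\setminus\{i\})$, which excludes $i$. So $\operatorname{cl}(T')\cap T=T'$. The traces therefore shatter $T$, and $|T|\le d$. Since $(2\sqrt d+2^{-1/2})^2\le8d$ for $d\ge1$, the first inequality in (7) proves (ii). ∎

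### A.3 Proofs of Theorem 2 and Corollary 1

We use the following bound of Blumer et al. (1989). Consider a class of VC dimension at most $d$ and an i.i.d. sample of size $r\ge d$. For $t\ge8/r$, the probability that the sample misses some member of mass greater than $t$ is at most $2(2er/d)^d2^{-rt/2}$.

Put $\eta=|I\setminus H|/M$. Given $z$, a sample of $n_0$ draws with replacement from $I$ can be coupled so that it lies inside $S$. It then misses the complement of $H$. Applying the bound to the complements of the traces gives, for $d\le n_0$,

$$
\operatorname{pr}(\eta>t\mid z)\le2(2en_0/d)^d\,2^{-n_0t/2},\qquad t\ge8/n_0. \tag{8}
$$

Integration gives $\mathrm E\eta^2\le C(d\log n_0/n_0)^2$, and this inequality is trivial when $d>n_0$.

The set $I$ is a trace containing $S$, so $|H|\le M$. The total variation distance between the uniform laws on $H$ and $I$ is therefore $1-|H\cap I|/M=\eta$. This proves Theorem 2.

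For Corollary 1, note that $0\le\widehat\lambda-\lambda\le(M-|H|)/M\le\eta$. Let $P'$ be whichever of $\widehat P$ and $\check P$ is used. Then

$$
|\widehat\tau_t-\tau_t^\circ|\le|(P'-P^\circ)Y|+|(P'-P^\circ)g_t|+\eta\,|(P^\circ-\mathbb P_1)g_t| .
$$

The first two terms have second moments $o(1/n)$ by Theorem 1 or Theorem 2. In both cases $d=o(n)$, so (8) gives $\mathrm E\eta^4\to0$. Lemma 1 and boundedness give $\mathrm E\{(P^\circ-\mathbb P_1)g_t\}^4=O(n^{-2})$. By the Cauchy–Schwarz inequality, the last term also has second moment $o(1/n)$. All these bounds are uniform. ∎

## Appendix B: Proofs for Section 5

### B.1 Random excluded sets

**Lemma 2.** *Let $0<\epsilon\le1/2$ and $\Lambda>0$. In each case below, there are a probability measure $\nu$ and a random set $G$ such that $G^c\in\mathcal A$ and $\nu(G)=\epsilon$. With $G'$ an independent copy of $G$ and*

$$\xi=\nu(G\cap G')-\epsilon^2,$$

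*the following bounds hold.*

*(a) If $\mathcal A$ shatters $D$ points and $\epsilon D$ is an integer, then $\log\mathrm Ee^{\Lambda\xi}\le\frac12\Lambda\epsilon^2\,ae^a$, where $a=\Lambda/D$.*

*(b) For scores with $d\ge6D$, we have $\log\mathrm Ee^{\Lambda\xi}\le16\Lambda\epsilon^{5/2}\,ae^a$, where $a=\Lambda\epsilon/D$.*

*(c) For scores, $\nu$ may be taken standard normal on $\mathbb R^d$, with $|\xi|\le\min\{\epsilon,\ \epsilon^2(\epsilon^{-2|\zeta|}-1)\}$. Here $\zeta$ is an average of $d$ independent random signs.*

*Proof.* (a) Let $\nu$ be uniform on the shattered points, and let $G$ pick out a uniformly random subset of $\epsilon D$ of them. Then $D\nu(G\cap G')$ is hypergeometric. Its moment generating function is at most that of the binomial law with parameters $(\epsilon D,\epsilon)$ (Hoeffding, 1963, Theorem 4). Hence

$$
\log\mathrm Ee^{\Lambda\xi}\le\epsilon^2D(e^a-1-a)\le\tfrac12\epsilon^2Da^2e^a .
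$$

(b) Identify $\mathbb R^{6D}$ with the space of $D$-tuples of symmetric $3\times3$ matrices, and set any remaining coordinates to zero. To draw $v$ from $\nu$, choose $j$ uniformly from $\{1,\ldots,D\}$ and $s$ uniformly from the unit sphere in $\mathbb R^3$. Put $ss^{\mathrm T}$ in block $j$ and zero in the other blocks.

Let $u_1,\ldots,u_D$ be independent uniform unit vectors, and let $\beta$ have blocks $u_ju_j^{\mathrm T}-\epsilon^2\mathrm{Id}$. In the trace inner product, $\langle\beta,v\rangle=(u_j^{\mathrm T}s)^2-\epsilon^2$. The open halfspace $G=\{v:\langle\beta,v\rangle<0\}$ thus removes the band $\{|u_j^{\mathrm T}s|<\epsilon\}$ from the $j$th sphere. Since $u_j^{\mathrm T}s$ is uniform on $[-1,1]$, we have $\nu(G)=\epsilon$.

Now $\nu(G\cap G')$ is the average of $D$ independent copies of $O$, the measure of the intersection of two independent bands. Clearly $0\le O\le\epsilon$, and $\mathrm EO=\epsilon^2$ by Fubini's theorem.

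Let $\varphi$ be the angle between the two normals. The projection $y$ of $s$ on their plane has a density proportional to $(1-|y|^2)^{-1/2}$ on the unit disc. This density is below $1/4$ for $|y|\le1/2$. The two band conditions confine $y$ to a parallelogram of area $4\epsilon^2/\sin\varphi$, which lies within distance $2\epsilon/\sin\varphi$ of the origin.

If $\sin\varphi\ge4\epsilon$, it follows that $O\le\epsilon^2/\sin\varphi$. Otherwise, $O\le\epsilon\le4\epsilon^2/\sin\varphi$. In both cases $O^2\le\epsilon^{1/2}(4\epsilon^2/\sin\varphi)^{3/2}$. Since $\cos\varphi$ is uniform on $[-1,1]$,

$$
\mathrm EO^2\le8\epsilon^{7/2}\int_0^1(1-t^2)^{-3/4}\,dt\le32\epsilon^{7/2}.
$$

For $b>0$, Taylor's theorem gives $\mathrm Ee^{bO}\le1+b\epsilon^2+\frac12b^2e^{b\epsilon}\mathrm EO^2$. Take $b=\Lambda/D$, apply $\log(1+t)\le t$, and sum over the blocks to obtain (b).

(c) Draw $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $G=\{v:\theta^{\mathrm T}v>t\}$, with $t$ chosen so that $\nu(G)=\epsilon$, and put $\zeta=\theta^{\mathrm T}\theta'$. The Hermite expansion of $1_{(t,\infty)}$ gives $\xi=\xi(\zeta)=\sum_{j\ge1}w_j\zeta^j$ with $w_j\ge0$. Hence $|\xi(\zeta)|\le\xi(|\zeta|)$.

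Gaussian hypercontractivity (Nelson, 1973) states that $\mathrm E\{f(U)f(U')\}\le\|f\|_{1+r}^2$ for jointly standard normal $U,U'$ with correlation $r\in[0,1]$. Therefore

$$
\xi(|\zeta|)+\epsilon^2\le\epsilon^{2/(1+|\zeta|)}\le\epsilon^{2-2|\zeta|}.
$$

The bound $|\xi|\le\epsilon$ is immediate. ∎

Part (b) is the source of the logarithm. Two random bands rarely have a large overlap, so each band can hide a number of subjects of order $\log n$.

### B.2 Proof of Theorem 3

The upper bounds on $\mathcal E$ follow from Theorems 1 and 2, together with $\mathrm E(\mathbb P_0Y-P^\circ Y)^2\le1/(4n_0)$, which follows from Lemma 1. In the lower bounds we set $Y_1=0$.

*Lower bound in (i).* Let $J=\min\{\lfloor(d-1)/2\rfloor,n\}$, so that $J\ge\min(d,n)/4$. Take shattered points $x_*$ and $x_{j,y}$, for $j\le J$ and $y\in\{0,1\}$. Under $Q$, give $x_{j,y}$ mass $1/(4n)$ and outcome $y$. Give $x_*$ outcome zero and the remaining mass, which is at least $1/2$.

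Draw independent fair bits $\omega_1,\ldots,\omega_J$. Choose a rule that admits exactly $x_*$ and the points $x_{j,\omega_j}$. Then $q=1-J/(4n)\ge3/4$ for every $\omega$.

Call pair $j$ *unseen* if no trial patient falls on it. This has probability at least $2/3$. Neither $Q$ nor $q$ depends on $\omega$. Given all the data, the bits of the unseen pairs therefore remain independent and fair.

Let $e_*$ and $e_j$ count the ECs at $x_*$ and $x_{j,1}$. Switching an unseen bit $\omega_j$ from zero to one removes some zeros from the eligible sample and adds $e_j$ ones. At least $e_*$ zeros remain. Whatever the other bits are, $P^\circ Y$ increases by at least $e_*e_j/N^2$. Bessel's inequality for the orthonormal variables $2\omega_j-1$ gives

$$
\operatorname{var}(P^\circ Y\mid\text{data})\ge\frac14\sum_{j\text{ unseen}}\Big(\frac{e_*e_j}{N^2}\Big)^2 .
$$

Since $N\le2m$, we have $\mathrm E(e_*e_j)\ge m(m-1)/(8n)\ge N^2/(64n)$. The ECs are independent of the trial. By Jensen's inequality, the Bayes risk is at least $J/\{6(64n)^2\}$.

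*Lower bound in (ii).* Put $D=\lfloor d/6\rfloor$ and $\epsilon=\frac18\min(D\log n/n,\ n^{-1/2})$. Take $\nu$ and $G$ from Lemma 2(b). Under $Q$, let $Y_0$ be a fair bit, with $X=0$ if $Y_0=0$ and $X\sim\nu$ if $Y_0=1$. We compare the null rule $A=\mathbb R^d$ with the random rule $A=G^c$. The latter contains the origin and has $q=1-\epsilon/2$.

The ECs have the same law under both hypotheses, and the trial data are functions of the trial covariates. The chi-square divergence of the mixture from the null therefore satisfies

$$
1+\chi^2=\mathrm E\Big\{\frac{1-\epsilon+\nu(G\cap G')/2}{(1-\epsilon/2)^2}\Big\}^n
\le\mathrm E\{1+\nu(G\cap G')\}^n\le e^{n\epsilon^2}\,\mathrm Ee^{n\xi}.
$$

Here $n\epsilon^2\le1/64$ and $a=n\epsilon/D\le\frac18\log n$. Lemma 2(b) gives $\log\mathrm Ee^{n\xi}=O(n^{-1/8}\log n)$. For large $n$, the total variation distance is thus at most $\frac12\sqrt{\chi^2}\le1/8$.

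Let $\bar Y$ be the mean outcome of all $n_0+m$ controls. Under the null, $P^\circ Y=\bar Y$. Under the mixture, let $e$ count the ineligible ECs, all of which have outcome one. Let $e_*$ count the ECs with outcome zero. Since $m\epsilon\to\infty$, we have $e\ge m\epsilon/4$ and $e_*\ge m/4$ with probability tending to one. On that event,

$$
\bar Y-P^\circ Y\ge\frac{e_*e}{(n_0+m)^2}\ge\frac{\epsilon}{64}.
$$

Given an estimator $\widehat\theta$, consider the test that rejects the null when $\bar Y-\widehat\theta\ge\epsilon/128$. Its two error probabilities sum to at least $7/8$. Under one of the hypotheses, $|\widehat\theta-P^\circ Y|\ge\epsilon/128$ therefore has probability at least $7/16-o(1)$. Hence $\mathcal E\gtrsim\epsilon^2$, as required.

*The risk $\mathcal R$.* For $q\ge1/2$ and $m\ge n$, we have $\mathrm E(P^\circ Y-\tau_0)^2\le\mathrm E\{1/(4M)\}\lesssim1/N$. The triangle inequality gives $\mathcal R\lesssim\mathcal E+1/N$ and $\mathcal E\lesssim\mathcal R+1/N$. Finally, $\mathcal R\gtrsim1/N$, because the model contains the problem of estimating a Bernoulli mean at a single eligible covariate value. ∎

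### B.3 Proof of Theorem 4

The upper bound was noted after (5). For the lower bound, assume $B(0)>0$ and put $\mathcal I=\kappa B(0)$.

*Step 1: a least favorable path.* With all regressions computed under $F$, define

$$
h=\Delta(W)-\tau(F)-\frac{Y_0-\mu_0(W)}{1-\pi},\qquad h_1=\frac{Y_1-\mu_1(W)}{\pi},
$$

$$
dF_u=(1+uh/\sqrt n)(1+uh_1/\sqrt n)\,dF .
$$

For fixed $u$ and large $n$, this is a probability law. A trial control has score $h$, and a treated patient has score $\Delta-\tau(F)+h_1$. These scores are bounded. The trial experiment is locally asymptotically normal, with information

$$
(1-\pi)Fh^2+\pi F\{\Delta-\tau(F)+h_1\}^2=\operatorname{var}(\Delta)+\frac{\sigma_0^2}{1-\pi}+\frac{\sigma_1^2}{\pi}=\mathcal I .
$$

Direct calculation gives $\tau(F_u)=\tau(F)+u\mathcal I/\sqrt n+O(1/n)$.

Take $\nu$ from the relevant part of Lemma 2. Define a reference law $\Pi_u$ of the full data as follows. Trial patients follow $F_u$, and the ECs follow the $(W,Y_0)$-marginal $F^0$ of $F$. Every $V$ is drawn independently from $\nu$. Under $\Pi_u$, neither the ECs nor the values of $V$ carry information about $u$.

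Let $\ell(t)=\min(t^2,L)$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives, for every sequence of estimators,

$$
\sup_{\mathcal U\text{ finite}}\ \liminf_n\ \max_{u\in\mathcal U}\ \mathrm E_{\Pi_u}\ell\big[\sqrt n\{\widehat\tau-\tau(F_u)\}\big]\ \ge\ \mathrm E\,\ell\{\mathcal N(0,\mathcal I)\}. \tag{9}
$$

*Step 2: realizing the path through eligibility.* Fix $u$ and put $c_u=1+|u|\,\|h\|_\infty$. Choose $\epsilon$ with $c_u\le\epsilon\sqrt n\le2c_u$. In case (a), take $D=\min(d,n^2)$ and choose $\epsilon D$ to be an integer. In case (b), take $D=\lfloor d/6\rfloor$.

Given $G$ from Lemma 2, set $A=G^c$ and define the external law by

$$
\frac{dQ_{u,G}}{d(F^0\otimes\nu)}=1-\frac{u\,h(w,y_0)}{\epsilon\sqrt n}\,\{1_G(v)-\epsilon\}. \tag{10}
$$

This density is nonnegative. Since $Fh=0$, its $V$-marginal is $\nu$, so $q=1-\epsilon$. Off $G$, it equals $1+uh/\sqrt n$.

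In the trial, give $Y_1$ the conditional density $1+uh_1/\sqrt n$ relative to $F(\cdot\mid W)$. The trial population then has law $F_u\otimes\nu(\cdot\mid G^c)$. For large $n$, this model belongs to $\mathcal M_n$, and to $\mathcal M_n^{\mathrm G}$ when $\nu$ is normal. Its treatment effect is $\tau(F_u)$ for every $G$. Let $\widetilde\Pi_u$ be the law of the data averaged over $G$.

*Step 3: the mixture is close to the reference law.* Given $G$, the density of subject $i$ relative to $\Pi_u$ has the form $1+b_i\{1_G(V_i)-\epsilon\}$. For trial patients, $b_i=-1/(1-\epsilon)$. For ECs, $b_i=-uh/(\epsilon\sqrt n)$ by (10). Put $\gamma_i=\mathrm E_{\Pi_u}b_i^2\le4$ and $\Lambda=\sum_i\gamma_i=O(n)$. Under $\Pi_u$, the variables $b_i$ and $V_i$ are independent, so

$$
1+\chi^2(\widetilde\Pi_u,\Pi_u)=\mathrm E\prod_{i=1}^N(1+\gamma_i\xi)\le\mathrm Ee^{\Lambda\xi}. \tag{11}
$$

The inequality uses the fact that each factor is nonnegative, being the integral of a product of densities. Note that $\Lambda\epsilon^2=O(1)$. We show that (11) is at most $1+o(1)$ in each case.

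In case (a), $\Lambda/D\to0$, and Lemma 2(a) applies.

In case (b), $a=\Lambda\epsilon/D=o(\log n)$. Lemma 2(b) then gives $\log\mathrm Ee^{\Lambda\xi}\le n^{-1/4+o(1)}$.

In the Gaussian case, Lemma 2(c) and $\epsilon\ge n^{-1/2}$ give

$$
N|\xi|\le C_u\min\{\sqrt n,\ n^{|\zeta|}-1\},\qquad \operatorname{pr}(|\zeta|>t)\le2e^{-dt^2/2}. \tag{12}
$$

Split the expectation in (11) into three parts.

- The event $|\zeta|\le n^{-1/10}$ contributes at most $1+o(1)$.
- The event $n^{-1/10}<|\zeta|\le1/4$ contributes at most $2\exp\{O(n^{1/4})-dn^{-1/5}/2\}$.
- The event $|\zeta|>1/4$ contributes at most $2\exp\{O(\sqrt n)-d/32\}$.

The last two contributions vanish when $d/\sqrt n\to\infty$.

*Step 4: conclusion.* For each $u$, the total variation distance between $\widetilde\Pi_u$ and $\Pi_u$ tends to zero. Since $\ell$ is bounded and $\mathcal U$ is finite, (9) also holds with $\widetilde\Pi_u$ in place of $\Pi_u$. A risk under $\widetilde\Pi_u$ is an average of risks within the model, so it is at most the supremum risk. Let $L\to\infty$ and use $N/n\to1/\kappa$. This gives the lower bound $\mathcal I/\kappa=B(0)$. ∎

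### B.4 Proof of Proposition 2

Assume $B(0)>0$, and use the Gaussian construction of Section B.3 with $u\ne0$. The base model is $\Pi_0$. Let $L_{i,G}$ be the likelihood ratio of subject $i$ relative to $\Pi_0$, given $G$. Put

$$
c_i=\mathrm E_{\Pi_0}\{(L_{i,G}-1)(L_{i,G'}-1)\}.
$$

For an EC, $c_i=\gamma_i\xi$. For a trial patient, $1+c_i=(1+\chi_i^2)(1+\gamma_i\xi)$, where $\chi_i^2$ is the chi-square divergence between that patient's observed laws under $F_u$ and $F$. We have $\sum_i\chi_i^2\to u^2\mathcal I$. By (12),

$$
\Sigma:=\sum_i|c_i|\le u^2\mathcal I+o(1)+C_u'(n^{|\zeta|}-1).
$$

Let $r=\lfloor d/\log^2n\rfloor$. The projection of $d\widetilde\Pi_u/d\Pi_0-1$ on the sums of functions of at most $r$ subjects is

$$
\sum_{1\le|K|\le r}\mathrm E_G\prod_{i\in K}(L_{i,G}-1).
$$

The summands are orthogonal, so its squared norm is

$$
\mathrm E\sum_{1\le|K|\le r}\ \prod_{i\in K}c_i\le\sum_{j=1}^r\frac{\mathrm E\Sigma^j}{j!}. \tag{13}
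$$

For every $j$, we have $\mathrm En^{j|\zeta|}\le2\exp\{j^2\log^2n/(2d)\}$. For $j\le r$, this is at most $2e^{j/2}$, so $\mathrm E\Sigma^j\le2(C_u'')^j$. Also $|\zeta|\log n\to0$ in probability. The same moment bound gives uniform integrability, so $\limsup\mathrm E\Sigma^j\le(u^2\mathcal I)^j$ for each fixed $j$. By dominated convergence, the limit superior of (13) is at most $e^{u^2\mathcal I}-1$.

The bias condition gives $\sqrt n(\mathrm E_{\widetilde\Pi_u}\widehat\tau-\mathrm E_{\Pi_0}\widehat\tau)\to u\mathcal I$. The difference of expectations is the covariance, under $\Pi_0$, of $\widehat\tau$ with the projection above. By the Cauchy–Schwarz inequality,

$$
\liminf_n\ n\operatorname{var}_{\Pi_0}(\widehat\tau)\ge\frac{u^2\mathcal I^2}{e^{u^2\mathcal I}-1}.
$$

Letting $u\to0$ and using $N/n\to1/\kappa$ completes the proof. ∎

## References

Baldin, N. and Reiß, M. (2016). Unbiased estimation of the volume of a convex body. *Stochastic Processes and their Applications*, 126.

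Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36.

Brennan, M., Bresler, G., Hopkins, S. B., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *Conference on Learning Theory*.

Chen, S., Zhang, B. and Ye, T. (2021). Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 45.

De, A., Nadimpalli, S. and Servedio, R. A. (2023). Testing convex truncation. *Symposium on Discrete Algorithms*.

Diakonikolas, I., Diakonikolas, J., Kane, D. M., Wang, P. and Zarifis, N. (2023). Near-optimal bounds for learning Gaussian halfspaces with random classification noise. *Advances in Neural Information Processing Systems*.

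Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25.

Helmbold, D., Sloan, R. and Warmuth, M. K. (1990). Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

King, G. and Zeng, L. (2006). The dangers of extreme counterfactuals. *Political Analysis*, 14.

Kontonis, V., Tzamos, C. and Zampetakis, M. (2019). Efficient truncated statistics with unknown truncation. *Symposium on Foundations of Computer Science*.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

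Last, G. and Molchanov, I. (2025). Poisson hulls. *Bernoulli*, 31.

Li, S., Gilbert, P. B., Duan, R. and Luedtke, A. (2025). Data fusion using weakly aligned sources. *Journal of the American Statistical Association*.

Li, X., Miao, W., Lu, F. and Zhou, X.-H. (2023). Improving efficiency of inference in clinical trials with external control data. *Biometrics*, 79.

Liu, B., Lee, W. S., Yu, P. S. and Li, X. (2002). Partially supervised classification of text documents. *International Conference on Machine Learning*.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, 12.

Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli*, 23.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16.

Shan, J., Tu, Y., Wang, G., Ying, C. and Zhao, J. (2026). Beyond exchangeability: distribution-shift-aware integration of external control data in randomized trials. arXiv:2605.28785.

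van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yao, Z. and Yin, G. (2026). Functional minimax adaptation for robust augmentation of randomized trials with external controls. arXiv:2612.21641.
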